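# One Assignment for Every Staffing Level: Sharp Limits of Reduced Information in Crowdsourced Delivery

Claude

*Autonomous unpublished manuscript*

We study how well a few fixed assignments of couriers to jobs can replace the minimum-cost assignments of all sizes. Each fixed assignment serves a demand for $k$ couriers with its $k$ cheapest pairs. For metric bids, we show that the best worst-case ratio of expected to optimal cost attainable by a random collection of $L$ assignments is exactly
$$\gamma_L=\min_{r>1}\ \frac{r-1}{\ln r}\cdot\frac{r^L+1}{r^L-1}.$$
In particular, one fractional assignment is within $\gamma_1=3.5911\ldots$ of optimal for every $k$. The matching lower bounds use $\ell_1$ distances in growing dimension. We also show that, as $\varepsilon\to0$, a guarantee of $1+\varepsilon$ for metric bids requires $(1+o(1))\varepsilon^{-1}\ln(1/\varepsilon)$ deterministic assignments, and that this many suffice. The worst case here already occurs on a line. Finally, any two probability measures on a complete separable metric space have one coupling that is within $\gamma_1$ of optimal for every nonnegative nondecreasing concave function of distance. This constant is also best possible.

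*Key words:* crowdsourced delivery, reduced information, incremental matching, partial optimal transport

## 1. Introduction

A delivery platform with a hybrid workforce gives some jobs to contracted couriers and buys the rest from ad-hoc couriers. To plan its shifts, it needs the cheapest way to crowdsource $k$ jobs for every $k$. These optimal assignments can differ completely from one $k$ to the next.

Cheng, Sim, and Zhao propose to keep one optimal full assignment and discard its most expensive pairs as contracted couriers are added. This *basic reduced information model* turns a bidding set into a price histogram, which makes their robust planning problem tractable. Their *generalized* model combines several optimal assignments. They prove that the basic model is exact when each courier names a single price, and that its error is unbounded in general. With distance-based bids, they observe small errors for both models.

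This leaves the central question open: how accurate can such a reduction be, regardless of the size of the market and the spread of prices? We answer it for metric bids. The stored assignments must be chosen differently, because no fixed number of optimal assignments has a bounded error.

### Literature review

The closest problem is the robust matching problem of Hassin and Rubinstein (2002). They find one matching whose $k$ heaviest edges have at least $1/\sqrt2$ of the maximum weight for each $k$. Matuschke et al. (2018) obtain $1/\ln4$ by randomization. Minimization has no such guarantee without a metric assumption, and even in a metric the greedy matching can lose a polynomial factor (Reingold and Tarjan 1981). Work on partial transport (Caffarelli and McCann 2010, Angrick et al. 2026) lets the plan change with the transported mass. Matuschke et al. (2019) allow a limited number of reassignments as vertices arrive. Our assignments are never revised.

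Our upper bounds combine known ideas. Shortcutting alternating paths comes from online matching (Kalyanasundaram and Pruhs 1993, Khuller et al. 1994). Randomly shifted geometric budgets are standard in search and incremental optimization (Kao et al. 1996, Chrobak et al. 2008, Lin et al. 2010). They produce the number $3.5911$ in the latency algorithm of Goemans and Kleinberg (1998). Bernstein et al. (2002) distribute geometric budgets cyclically among processors. Related decompositions appear in simultaneous network design (Goel and Post 2012) and in interpolation theory (Cwikel et al. 1990, Brudnyi and Krugljak 1991).

The existence of some constant is therefore within reach of known methods. Our main work is to show that no use of the matching structure can improve the constants these methods yield.

### Our contributions

1. For metric bids and every $L$, we determine the optimal ratio $\gamma_L$ of a random collection of $L$ assignments. The lower bound embeds a search problem on a star into a single static market.
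2. We determine, with its leading constant, the number of deterministic assignments needed for accuracy $1+\varepsilon$. The lower bound uses an explicit market on a line.
3. We obtain the sharp constant for a coupling that serves all concave transport costs. By duality, we obtain the sharp constant for splitting a function along a sum of concave moduli of continuity.

**Notation.** We write $[n]=\{1,\dots,n\}$ and denote the $i$th unit vector by $\boldsymbol e_i$. Proofs are collected in Appendix A.

## 2. Workforce management with metric bids

### Problem description

Consider one period with $J$ jobs and at least $J$ ad-hoc couriers. Courier $a$ asks the price $c(a,b)\ge0$ for job $b$. The distinct prices are $p_1<\dots<p_N$. Let $f(k)$ be the minimum cost of a matching with $k$ pairs. With $x$ contracted couriers on duty, the crowdsourcing cost is $f((J-x)^+)$.

**Assumption 1 (Metric bids).** *For all couriers $a,a'$ and jobs $b,b'$,*
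$$c(a,b)\le c(a,b')+c(a',b')+c(a',b).$$

The assumption holds when $c(a,b)=\psi(d(a,b)+\alpha_a+\beta_b)$, where $d$ is a metric, the surcharges $\alpha_a,\beta_b$ are nonnegative, and $\psi\ge0$ is nondecreasing and subadditive. This covers pickup distance plus delivery length, rounded up to a multiple of a price tick and subjected to a floor and a cap. Adding dummy couriers who ask $p_N$ for every job preserves it.

### Reduced information

A *fractional matching* $\pi$ puts nonnegative mass on pairs, with total mass at most one at each courier and each job. It is a *fractional assignment* if its mass $|\pi|$ equals $J$, and an *assignment* if it is also integral.

For real $k\in[0,|\pi|]$, the *$k$-prefix* of $\pi$ consists of its cheapest $k$ units of mass. We break ties in a fixed order, so prefixes are nested. Let $g_\pi(k)$ be the cost of the $k$-prefix. It depends only on the histogram $\boldsymbol z(\pi)\in\mathbb R^N_+$ of mass by price:
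$$g_\pi(k)=\min\{\boldsymbol p^\top\boldsymbol y:\ \boldsymbol 1^\top\boldsymbol y\ge k,\ \boldsymbol 0\le\boldsymbol y\le\boldsymbol z(\pi)\}.$$
For a collection $\Pi=(\pi_1,\dots,\pi_L)$, define
$$h_\Pi(k)=\min\Big\{\sum_\ell\theta_\ell\, g_{\pi_\ell}(k_\ell):\ \boldsymbol\theta\ge\boldsymbol0,\ \sum_\ell\theta_\ell=1,\ \sum_\ell\theta_\ell k_\ell\ge k,\ 0\le k_\ell\le|\pi_\ell|\Big\}.$$
For fractional assignments and integer $k$,
$$f(k)\le h_\Pi(k)\le\min_\ell g_{\pi_\ell}(k).$$

When every $\pi_\ell$ is a minimum-cost matching of its size, $g$ is the basic bound of Cheng, Sim, and Zhao, and $h$ is the generalized bound in their Proposition 1. A uniform guarantee requires both a different choice of matchings and an assumption on bids.

**Proposition 1.** *Fix $L$. The worst-case value of $\min_\Pi\max_k h_\Pi(k)/f(k)$ is infinite in each of the following settings.*

1. *Prices are distances on a line, and each $\pi_\ell$ must be a minimum-cost matching of its size.*
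2. *Prices are arbitrary, and each $\pi_\ell$ may be any fractional matching.*

## 3. Basic reduced information model

We begin with one stored assignment. The constant $\gamma_1=\min_{r>1}(r+1)/\ln r$ is the solution of $\gamma\ln\gamma=\gamma+1$.

**Theorem 1 (One assignment).** *Under Assumption 1, each of the following objects exists, with its bound holding for all $k\in[J]$.*

1. *A fractional assignment $\pi$ with $g_\pi(k)\le\gamma_1f(k)$.*
2. *An assignment $M$ with $g_M(k)\le\gamma_1f(k)+12N^2p_N$.*
3. *An assignment $M$ with $g_M(k)\le(3+2\sqrt2)f(k)$.*

*The factor $\gamma_1$ cannot be lowered in part 1. It cannot be lowered in part 2 even if the additive term is replaced by an arbitrary function of the price list.*

The construction joins optimal matchings whose costs grow geometrically. At each step it keeps the earlier pairs and matches the newly covered couriers directly to the newly covered jobs. Part 1 averages this construction over a random shift of the budgets. Part 2 rounds that average.

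## 4. Generalized reduced information model

We next allow $L$ assignments.

**Theorem 2 (The optimal ratio).** *Let $L\ge1$.*

1. *Under Assumption 1, there is a random collection of assignments $M^1,\dots,M^L$ such that*
$$\mathbb E\Big[\min_\ell g_{M^\ell}(k)\Big]\le\gamma_Lf(k)\qquad\forall k\in[J].$$
2. *For every $C<\gamma_L$, there is a market whose prices are $\ell_1$ distances in which every random collection $\Pi$ of $L$ fractional assignments has $\mathbb E[h_\Pi(k)]>Cf(k)$ for some $k\in[J]$.*

| $L$ | 1 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|
| $\gamma_L$, rounded | 3.59 | 2.26 | 1.84 | 1.51 | 1.27 |

For part 2, we place the couriers in a lattice box with widely separated side lengths, and the jobs in a translate of that box. The mean displacement of a growing prefix must then visit a nested sequence of affine subspaces. A flow decomposition turns these visits into a search on a star, and a convexity argument solves the search problem for every $L$.

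The dimension in this construction grows as $C$ approaches $\gamma_L$. One might hope that low-dimensional markets need far fewer assignments for high accuracy. They do not.

**Theorem 3 (The number of assignments).** *Fix $\delta\in(0,1)$. The following hold for all sufficiently small $\varepsilon>0$.*

1. *Under Assumption 1, there are $L\le(1+\delta)\varepsilon^{-1}\ln(1/\varepsilon)$ assignments with $\min_\ell g_{M^\ell}(k)\le(1+\varepsilon)f(k)$ for all $k\in[J]$.*
2. *There is a market on a line, with price equal to distance, in which any collection $\Pi$ of fractional assignments satisfying $h_\Pi(k)\le(1+\varepsilon)f(k)$ for all $k\in[J]$ has at least $(1-\delta)\varepsilon^{-1}\ln(1/\varepsilon)$ members.*

In the market of part 2, the excess of couriers over jobs up to position $x$ is the sum of the binary digits of $x$. The central limit theorem then shows that one assignment cannot be accurate at two test sizes whose optimal costs differ by a factor between about $1+\varepsilon$ and $1/\varepsilon$.

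**Remark 1.** These results concern unrestricted price ranges. If $p_1>0$, then $L$ optimal matchings achieve the ratio $\rho=(p_N/p_1)^{1/L}$ for any bids. For each $\ell\in[L]$, store an optimal matching of the largest size $k$ with $f(k)\le kp_1\rho^\ell$. Every prefix of it has average price at most $p_1\rho^\ell$. This bound is better when the price range is narrow.

## 5. Robust models

### Robustness to the distribution of bids

Consider any set of feasible shift plans with nonnegative wages, and any ambiguity set of distributions on metric bidding sets. Replace each crowdsourcing cost by the bound in Theorem 1(1). The bound holds for every realization and staffing level, so the worst-case expected total cost of each plan changes by a factor in $[1,\gamma_1]$. An optimal plan for the reduced model is therefore within $\gamma_1$ of the true optimum.

The new histograms are nonnegative and sum to $J$. They can thus serve as the data in the exact robust satisficing reformulation of Cheng, Sim, and Zhao (their Theorem 4). For $L>1$, our guarantees let the selected assignment depend on the realized bids. We make no claim for a model whose weights $\theta_\ell$ are shared across samples.

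### Robustness to the tariff

The same assignment also protects against uncertainty in how distance is priced. Let $\mathcal C$ be the set of nondecreasing concave functions $\phi:[0,\infty)\to[0,\infty)$ with $\phi(0)=0$. Write $W_\phi(\mu,\nu)$ for the infimum of $\int\phi(d)\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$.

**Theorem 4 (A universal coupling).** *Any two Borel probability measures $\mu,\nu$ on a complete separable metric space have a coupling $\pi$ such that*
$$\int\phi(d/\gamma_1)\,d\pi\le W_\phi(\mu,\nu)\qquad\forall\phi\in\mathcal C.$$
*In particular, $\int\phi(d)\,d\pi\le\gamma_1W_\phi(\mu,\nu)$ for all $\phi\in\mathcal C$. Even this weaker statement fails on some finite metric space if $\gamma_1$ is replaced by any smaller constant.*

**Corollary 1.** *Let $\phi_1,\dots,\phi_m\in\mathcal C$. Suppose that a real function $u$ on a finite metric space satisfies $|u(x)-u(y)|\le\sum_i\phi_i(d(x,y))$ for all $x,y$. Then $u=\sum_iu_i$, where*
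$$|u_i(x)-u_i(y)|\le\gamma_1\phi_i(d(x,y))\qquad\forall i,x,y.$$
*No smaller constant works for all such spaces and all $m$.*

This is the $K$-divisibility property of Brudnyi and Krugljak (1991) for the oscillation and Lipschitz seminorms. The general theorem of Cwikel et al. (1990) gives it with the constant $3+2\sqrt2$. Corollary 1 identifies the optimal constant for this class.

## 6. Conclusion

Metric bids admit reduced information models whose accuracy depends only on the number of stored assignments. We determined that accuracy exactly for random collections and asymptotically for deterministic ones. Two questions remain open. For one integral assignment with no additive term, we know only that the optimal ratio lies in $[\gamma_1,3+2\sqrt2]$. We also do not know the optimal ratio for a fixed $L$ in the Euclidean plane.

## References

Ahuja RK, Magnanti TL, Orlin JB (1993) *Network Flows* (Prentice Hall).

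Angrick S, Conradi J, Csikós M, Hastrich N, Mittal D, Nusser A, Onak K, Raghvendra S (2026) Computing all optimal partial $p$-Wasserstein matchings on the line. arXiv:2608.18875.

Bernstein DS, Perkins TJ, Zilberstein S, Finkelstein L (2002) Scheduling contract algorithms on multiple processors. *Proc. AAAI*.

Brudnyi YA, Krugljak NY (1991) *Interpolation Functors and Interpolation Spaces*, Vol. I (North-Holland).

Caffarelli LA, McCann RJ (2010) Free boundaries in optimal transport and Monge–Ampère obstacle problems. *Annals of Mathematics* 171:673–730.

Cheng C, Sim M, Zhao Y. Robust workforce management with crowdsourced delivery. Manuscript.

Chrobak M, Kenyon C, Noga J, Young NE (2008) Incremental medians via online bidding. *Algorithmica* 50:455–478.

Cwikel M, Jawerth B, Milman M (1990) On the fundamental lemma of interpolation theory. *Journal of Approximation Theory* 60:70–82.

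Goel A, Post I (2012) One tree suffices: A simultaneous $O(1)$-approximation for single-sink buy-at-bulk. *Theory of Computing* 8:351–368.

Goemans M, Kleinberg J (1998) An improved approximation ratio for the minimum latency problem. *Mathematical Programming* 82:111–124.

Grandoni F, Ravi R, Singh M, Zenklusen R (2014) New approaches to multi-objective optimization. *Mathematical Programming* 146:525–554.

Hassin R, Rubinstein S (2002) Robust matchings. *SIAM Journal on Discrete Mathematics* 15:530–537.

Kalyanasundaram B, Pruhs K (1993) Online weighted matching. *Journal of Algorithms* 14:478–488.

Kao MY, Reif JH, Tate SR (1996) Searching in an unknown environment: An optimal randomized algorithm for the cow-path problem. *Information and Computation* 131:63–79.

Khuller S, Mitchell SG, Vazirani VV (1994) On-line algorithms for weighted bipartite matching and stable marriages. *Theoretical Computer Science* 127:255–267.

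Lin G, Nagarajan C, Rajaraman R, Williamson DP (2010) A general approach for incremental approximation and hierarchical clustering. *SIAM Journal on Computing* 39:3633–3669.

Matuschke J, Schmidt-Kraepelin U, Verschae J (2019) Maintaining perfect matchings at low cost. *Proc. ICALP*. arXiv:1811.10580.

Matuschke J, Skutella M, Soto JA (2018) Robust randomized matchings. *Mathematics of Operations Research* 43:675–692.

Reingold EM, Tarjan RE (1981) On a greedy heuristic for complete matching. *SIAM Journal on Computing* 10:676–681.

Stromquist W, Woodall DR (1985) Sets on which several measures agree. *Journal of Mathematical Analysis and Applications* 108:241–248.

Villani C (2009) *Optimal Transport: Old and New* (Springer).

## Appendix A Proofs

We prove Theorem 2 before Theorem 1, which uses it.

### A.1 Proof of Proposition 1

Let $R\ge4$.

For part 1, place $L+1$ groups so far apart that no minimum-cost matching joins two groups. Group $i$ consists of a job, a courier, a job, and a courier, in that order, with gaps $R^{2i+1},R^{2i},R^{2i+1}$. Its best single pair is the middle one, and its best two pairs are the outer ones. The marginal costs satisfy
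$$R^{2i}<2R^{2i+1}-R^{2i}<R^{2i+2},$$
so optimal matchings fill the groups in order.

Choose $i$ such that no stored matching has size $2i-1$. Each stored matching then has at most $2i-2$ pairs cheaper than $R^{2i+1}$. Hence $h_\Pi(2i-1)\ge R^{2i+1}$, whereas $f(2i-1)\le2R^{2i}$.

For part 2, index both couriers and jobs by $[L+1]$ and set $c(a,b)=R^{a+b}$. For some $k$, every stored matching has mass at most $1/2$ on the pair $(1,k)$. Each then has mass at most $k-1/2$ on the pairs with $a+b\le k+1$. Hence $h_\Pi(k)\ge R^{k+2}/2$, whereas $f(k)\le kR^{k+1}$.

In both parts, let $R\to\infty$. □

### A.2 Proof of Theorem 2

#### The upper bound

The successive shortest path algorithm (Ahuja et al. 1993) gives minimum-cost matchings $M_0,\dots,M_J$ of sizes $0,\dots,J$. Each arises from the previous one by an augmenting path, so their covered vertex sets satisfy $V_0\subset\dots\subset V_J$.

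**Lemma 1.** *For $i\le j$, the set $V_j\setminus V_i$ has a perfect matching of cost at most $f(i)+f(j)$.*

*Proof.* In $M_i\triangle M_j$, the vertices of degree one are exactly those of $V_j\setminus V_i$. Each path component begins and ends with an edge of $M_j$, so it joins a courier to a job. Match these two endpoints. By repeated use of Assumption 1, their price is at most the total price along the path. The paths are edge-disjoint. □

Fix $r>1$ and $U\in[0,1)$. For $i\in\mathbb Z$, set
$$B_i=r^{i+U},\qquad k(i)=\max\{k:f(k)\le B_i\}.$$
For very negative $i$, $k(i)$ equals the largest $k^0$ with $f(k^0)=0$. For large $i$, it equals $J$.

Let $M^\ell$ consist of $M_{k^0}$ and the matchings of Lemma 1 on $V_{k(i)}\setminus V_{k(i-L)}$ for all $i\equiv\ell\pmod L$. This is an assignment. For such $i$, its restriction to $V_{k(i)}$ has $k(i)$ pairs and costs at most
$$\sum_{m\ge0}\big(B_{i-mL}+B_{i-(m+1)L}\big)=B_i\,\frac{r^L+1}{r^L-1}.$$

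If $f(k)=0$, every $g_{M^\ell}(k)$ is zero. Otherwise, let $B$ be the smallest budget that is at least $f(k)$. Then
$$\min_\ell g_{M^\ell}(k)\le B\,\frac{r^L+1}{r^L-1}\le r\,\frac{r^L+1}{r^L-1}\,f(k).\tag{1}$$
If $U$ is uniform, then $\log_r(B/f(k))$ is uniform on $[0,1)$, so $\mathbb E B=f(k)(r-1)/\ln r$. Taking expectations in the first inequality of (1) and optimizing $r$ proves part 1.

#### The lower bound

We first note that convex combinations help little when few jobs may be left unmatched.

**Lemma 2.** *For any collection of fractional assignments and $0\le k'<k\le J$,*
$$h_\Pi(k)\ge\Big(1-\frac{J-k}{J-k'}\Big)\min_\ell g_{\pi_\ell}(k').$$

*Proof.* A feasible combination has $\sum_\ell\theta_\ell(J-k_\ell)\le J-k$. The indices with $k_\ell<k'$ therefore have total weight at most $(J-k)/(J-k')$. Every $g_{\pi_\ell}$ is nonnegative and nondecreasing. □

**Step 1: A guessing game.** For a large integer $n$, put
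$$t_j=e^{j/\sqrt n}\quad(0\le j\le n),\qquad \omega_j=\frac1{t_{j-1}}-\frac1{t_j}\quad(j\in[n]).$$
Then $\sum_j\omega_jt_j=n(e^{1/\sqrt n}-1)=(1+o(1))\sqrt n$.

A *guessing sequence* is an increasing sequence in $\{t_1,\dots,t_n\}$ that ends at $t_n$. Its cost $C(t)$ at a target $t\in(1,t_n]$ is its first guess that is at least $t$, plus twice the sum of its earlier guesses.

**Lemma 3.** *Uniformly over all choices of $L$ guessing sequences, with costs $C_1,\dots,C_L$,*
$$\sum_j\omega_j\min_\ell C_\ell(t_j)\ge(\gamma_L-o(1))\sum_j\omega_jt_j\qquad(n\to\infty).$$

*Proof.* For real $s>0$, define
$$\Gamma(s)=\inf_{\alpha>0}\frac{e^\alpha-1}{\alpha}\coth\frac{s\alpha}{2}.$$
Thus $\Gamma(L)=\gamma_L$. We claim that $\Gamma$ is convex and nonincreasing. We have $\ln\Gamma(e^x)=\inf_y\{F_1(y)+F_2(x+y)\}$, where
$$F_1(y)=\ln\sum_{m\ge0}\frac{e^{my}}{(m+1)!},\qquad F_2(y)=\ln\coth\frac{e^y}2.$$
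The function $F_1$ is convex. The derivative $F_2'(y)=-e^y/\sinh e^y$ is negative and increasing. Hence $x\mapsto\ln\Gamma(e^x)$ is convex and nonincreasing. Composing with the concave function $\ln s$ and exponentiating proves the claim.

Consider one guess $v$ in one sequence. Let $\sigma$ be one plus the sum of the earlier guesses in that sequence, and put $P=\ln((\sigma+v)/\sigma)$. If $v$ is the first guess to reach $t$, then
$$C(t)+2=2\sigma+v=v\coth(P/2).$$
The values $P$ telescope within each sequence. Summing over all guesses of all sequences gives $\sum P\le L\ln(1+nt_n)$.

Assign each $t\in(1,t_n]$ to a cheapest sequence, and within it to the first guess that reaches $t$. Let $E\subseteq(1,v]$ be the set assigned to a guess $v$, and let $\alpha=\int_Edt/t$. Then $\sum\alpha=\sqrt n$. Since $1/t$ is decreasing,
$$\int_E\frac{dt}{t^2}\ge\int_{ve^{-\alpha}}^v\frac{dt}{t^2}=\frac{e^\alpha-1}{v}.$$

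Each $C_\ell$ is constant on $(t_{j-1},t_j]$. Summing over the guesses with $\alpha>0$ and applying Jensen's inequality, we obtain
$$\begin{aligned}
2+\sum_j\omega_j\min_\ell C_\ell(t_j)
&\ge\int_1^{t_n}\big(2+\min_\ell C_\ell(t)\big)\frac{dt}{t^2}\\
&\ge\sum(e^\alpha-1)\coth(P/2)\\
&\ge\sum\alpha\,\Gamma(P/\alpha)
\ \ge\ \sqrt n\;\Gamma\Big(\frac{L\ln(1+nt_n)}{\sqrt n}\Big).
\end{aligned}$$
The last argument of $\Gamma$ tends to $L$, and $\Gamma$ is continuous. □

**Step 2: Nested affine subspaces.** Give $\mathbb R^n$ the norm $\|\boldsymbol x\|=\sum_it_i|x_i|$, which is the $\ell_1$ norm after rescaling coordinates. Define
$$H_j=\Big\{\boldsymbol x:\ x_i=0\text{ for }i<j,\ \sum_ix_i=1\Big\}.$$

**Lemma 4.** *Let $\boldsymbol D^0=\boldsymbol0$ and $\boldsymbol D^j\in H_j$ for $j\in[n]$. There is a random guessing sequence with*
$$\mathbb E\,C(t_j)\le\sum_{i\le j}\|\boldsymbol D^i-\boldsymbol D^{i-1}\|\qquad\forall j\in[n].$$

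*Proof.* Take $n$ layers, each a copy of a star whose $m$th spoke has length $t_m$. Link leaf $m$ of layer $i$ to leaf $m$ of layer $i+1$, or to a common sink if $i=n$. Links have length zero.

In layer $i$, send the signed flow $D^i_m-D^{i-1}_m$ outward along spoke $m$, and the signed flow $D^i_m$ along the following link. This is a unit flow from the first center to the sink. Orient each edge by the sign of its flow and decompose the flow into paths and cycles. We obtain a random source-to-sink path that uses each edge with probability at most the absolute flow on that edge.

Let $X_j$ be the leaf through which the path first moves beyond layer $j$. That link carries positive flow, so $X_j\ge j$. Until then, the path uses only the first $j$ layers. Its expected length up to that moment is therefore at most $\sum_{i\le j}\|\boldsymbol D^i-\boldsymbol D^{i-1}\|$.

Take the successive record values of $t_{X_1},\dots,t_{X_n}$ as the guesses. Projected onto one star, the path up to that moment starts at the center and visits $X_1,\dots,X_j$ in order. It reaches the first record that is at least $t_j$, and it traverses the spoke of each earlier record twice. Its length is thus at least $C(t_j)$. □

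**Step 3: The market.** Let $q\ge2$ be an integer, and write $\lambda_i(\boldsymbol x)=x_1+\dots+x_i$. Place the couriers at
$$\mathcal A=\{\boldsymbol x\in\mathbb Z^n:\ \lambda_n(\boldsymbol x)=0,\ \ 0\le\lambda_i(\boldsymbol x)<q^i\text{ for }i<n\}$$
and the jobs at $\mathcal A+\boldsymbol e_n$. The price of a pair is its distance in the norm of Step 2, and $J=|\mathcal A|$.

For a courier $\boldsymbol a$, the point $\boldsymbol a+\boldsymbol e_j$ is a job unless $\lambda_i(\boldsymbol a)=q^i-1$ for some $j\le i<n$. These pairs form a matching whose size $k_j$ satisfies
$$J-k_j\le2Jq^{-j},\qquad f(k_j)\le Jt_j.\tag{2}$$

Put $k_j'=J(1-q^{1/2-j})$. Let $\pi$ be any fractional assignment, let $\pi^j$ be its $k'_j$-prefix, and define
$$\widehat{\boldsymbol D}^j=\frac1J\sum_{\boldsymbol a,\boldsymbol b}\pi^j(\boldsymbol a,\boldsymbol b)(\boldsymbol b-\boldsymbol a),\qquad\widehat{\boldsymbol D}^0=\boldsymbol0.$$
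The prefixes are nested, so the triangle inequality gives
$$\frac{g_\pi(k'_j)}J\ge\sum_{i\le j}\|\widehat{\boldsymbol D}^i-\widehat{\boldsymbol D}^{i-1}\|.$$

For $i<n$, the function $\lambda_i$ has the same sum over couriers as over jobs, and takes values in $[0,q^i)$ on both. The prefix $\pi^j$ omits mass $Jq^{1/2-j}$ on each side. Therefore
$$|\lambda_i(\widehat{\boldsymbol D}^j)|\le q^{i+1/2-j}\le q^{-1/2}\quad(i<j),\qquad|\lambda_n(\widehat{\boldsymbol D}^j)-1|\le q^{-1/2}.$$
Thus $\widehat{\boldsymbol D}^j$ is within $O_n(q^{-1/2})$ of $H_j$, uniformly in $\pi$. By Lemma 4, there is a random guessing sequence with $\mathbb E\,C(t_j)\le g_\pi(k_j')/J+O_n(q^{-1/2})$ for all $j$.

Apply this to each of $L$ fractional assignments, and use $\min_\ell\mathbb E C_\ell\ge\mathbb E\min_\ell C_\ell$ and Lemma 3. For any $\eta>0$, choosing first $n$ and then $q$ large gives
$$\sum_j\omega_j\min_\ell\frac{g_{\pi_\ell}(k'_j)}J\ge(\gamma_L-\eta)\sum_j\omega_jt_j\qquad\text{for all }\pi_1,\dots,\pi_L.\tag{3}$$
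By Lemma 2 and (2), every collection satisfies
$$\sum_j\omega_jh_\Pi(k_j)\ge(1-2q^{-1/2})(\gamma_L-\eta)\sum_j\omega_jf(k_j).$$
All prices are positive, so the last sum is positive. Choose $\eta$ and $q$ so that the factor in front exceeds $C$, and take expectations over $\Pi$. Some $j$ then has $\mathbb E\,h_\Pi(k_j)>Cf(k_j)$. □

### A.3 Proof of Theorem 1

Part 3 is (1) with $L=1$ and $r=1+\sqrt2$.

For part 1, let $\pi$ be the mean of the random assignment $M^1$ in Theorem 2(1) with $L=1$. The mean of its $k$-prefix has mass $k$ and is dominated by $\pi$. Hence $g_\pi(k)\le\mathbb E\,g_{M^1}(k)\le\gamma_1f(k)$.

For part 2, we cut alternating paths, as in multi-budget matching (Grandoni et al. 2014). We use the following theorem of Stromquist and Woodall (1985). Given $m$ finite nonatomic measures on an interval and $\theta\in[0,1]$, some union of at most $m$ intervals carries the fraction $\theta$ of each measure.

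We claim that for any matchings $M',M''$ and any $\theta\in[0,1]$, there is a matching $M$ with
$$\boldsymbol z(M)\le\theta\boldsymbol z(M')+(1-\theta)\boldsymbol z(M''),$$
where the total deficit over all coordinates is at most $12N$.

Lay out the edges of $M'\triangle M''$ as consecutive closed unit intervals, following each component in order. For each of the two matchings and each price, consider Lebesgue measure on the corresponding intervals. The cited theorem gives a set $S$ with at most $4N$ boundary points that carries the fraction $\theta$ of each of these $2N$ measures.

Keep $M'\cap M''$, the $M'$-edges lying in the interior of $S$, and the $M''$-edges lying in the interior of its complement. The only possible conflict is between the first and last edges of a cycle whose layout contains a boundary point. In that case drop one of the two. Each boundary point meets at most two unit intervals and causes at most one further deletion. This proves the claim.

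The histograms of assignments lie in a hyperplane of $\mathbb R^N$. By Carathéodory's theorem, the histogram $\boldsymbol z(\pi)$ from part 1 is a convex combination of at most $N$ of them. Merging these one at a time gives a matching with $\boldsymbol z(M)\le\boldsymbol z(\pi)$ and total deficit at most $12N^2$. Extend it to an assignment.

If $\boldsymbol y$ attains $g_\pi(k)$, then the coordinatewise minimum of $\boldsymbol y$ and $\boldsymbol z(M)$ has mass at least $k-12N^2$. Supplying the missing mass costs at most $12N^2p_N$. This proves part 2.

Optimality in part 1 follows from Theorem 2(2). For part 2, replace each courier and job in that market by $m$ copies. The price list is unchanged. Any assignment $M$ of the enlarged market averages to a fractional assignment $\pi$ of the original one, with $g_M(mk)=m\,g_\pi(k)$. The optimal cost of $mk$ pairs is at most $mf(k)$. An additive term depending only on the price list therefore becomes negligible as $m\to\infty$. □

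### A.4 Proof of Theorem 3

It suffices to prove both parts with leading constants that tend to one as $\delta\to0$.

For part 1, take $\ln r=\varepsilon/(1+\delta)$ and $L=\lceil(1+\delta)^2\varepsilon^{-1}\ln(1/\varepsilon)\rceil$. Then $r^{-L}\le\varepsilon^{1+\delta}$. The factor in (1) is $1+\varepsilon/(1+\delta)+o(\varepsilon)$, which is at most $1+\varepsilon$ for small $\varepsilon$.

We turn to part 2. Below, $\varepsilon$ and $\delta$ are fixed, $R$ is an even integer tending to infinity, and $o(1)$ refers to this limit.

**Step 1: The market.** Place one courier at each of $1,\dots,2^R-1$. At each $x\in[2^R]$, place as many jobs as the exponent of $2$ in $x$. By Legendre's formula, $J=2^R-1$, and for $0\le x<2^R$ the excess of couriers over jobs in $[0,x]$ is
$$S(x)=\sum_{i=1}^R\beta_i(x).$$
Here $\beta_1,\beta_2,\dots$ are the binary digits of $x$, starting with the least significant.

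Regard $x$ as uniform on $\{0,\dots,2^R-1\}$, so that the digits are independent fair bits. Write
$$P_i=\sum_{m\le i}(\beta_m-\tfrac12),\qquad\kappa=\sqrt{2/\pi}.$$

For even $i$, consider the couriers and jobs strictly between two consecutive multiples of $2^i$. Add $i/2$ artificial jobs at each end and match in left-to-right order. The cost is the sum of $|P_i|$ over the block. Now delete the artificial pairs. Doing this in every block gives
$$k_i=2^R-(i+1)2^{R-i},\qquad f(k_i)\le2^R\,\mathbb E|P_i|.$$

We use only indices $i$ of order $R$. For these, $\mathbb E|P_i|=(\kappa+o(1))\sqrt i/2$. Put $k'_i=J-2R^22^{R-i}$. If $h_\Pi(k_i)\le(1+\varepsilon)f(k_i)$, Lemma 2 shows that some member $\pi$ of $\Pi$ satisfies
$$g_\pi(k'_i)\le(1+\varepsilon+o(1))\,2^R\kappa\sqrt i/2.\tag{4}$$
We then say that $\pi$ *serves* $i$.

**Step 2: The flow of a prefix.** Let $D_i(x)$ be the courier mass minus the job mass in $[0,x]$ covered by the $k'_i$-prefix of $\pi$. A fractional matching costs at least the sum of its absolute net flows across the unit intervals. Since prefixes are nested, for $i<j$ we have
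$$g_\pi(k'_i)\ge2^R\,\mathbb E|D_i|,\qquad g_\pi(k'_j)\ge2^R\big(\mathbb E|D_i|+\mathbb E|D_j-D_i|\big).\tag{5}$$

The function $S-D_i$ has total variation at most $2(J-k_i')=4R^22^{R-i}$. Put $i^-=i-\lceil4\log_2R\rceil$. Replacing $S-D_i$ by its averages on aligned blocks of length $2^{i^-}$ changes it by at most $4R^{-2}$ in mean absolute value. Consequently,
$$\mathbb E|D_i-P_{i^-}-Y_i|\le4R^{-2},\tag{6}$$
where $Y_i$ depends only on the digits above position $i^-$.

**Step 3: Serving two indices.** Suppose that one assignment serves both $i$ and $j$, and that $\sqrt{j/i}\to\rho>1$. Define
$$X=\frac{2P_{i^-}}{\sqrt i},\qquad Z=\frac{2(P_{j^-}-P_{i^-})}{\sqrt{j-i}},\qquad Y=\frac{2Y_i}{\sqrt i},\qquad Y'=\frac{2Y_j}{\sqrt i}.$$
Then $X$ is independent of $Y$, and $Z$ is independent of $Y'$. Both $X$ and $Z$ converge to a standard normal variable $G$ in the 1-Wasserstein distance.

Let $m(y)=\mathbb E|G+y|$. This function is smooth, even, and convex, with $m(0)=m''(0)=\kappa$. The convergence of $\mathbb E|X+y|$ to $m(y)$ is uniform in $y$. Hence (6) gives
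$$\frac{2\,\mathbb E|D_i|}{\sqrt i}=\mathbb E\,m(Y)+o(1)\ge\kappa-o(1).$$
Combining this with (4)–(6), we obtain
$$\mathbb E\,m(Y)\le\kappa(1+\varepsilon)+o(1),\tag{7}$$
$$\mathbb E\big|\sqrt{\rho^2-1}\,Z+Y'-Y\big|\le\kappa\big((1+\varepsilon)\rho-1\big)+o(1).\tag{8}$$

Let $\psi$ be either the sign function or the function $z\mapsto\max\{-1,\min\{1,z/K\}\}$ for a fixed $K$. Put
$$A_\psi=\mathbb E[G\psi(G)],\qquad B_\psi=\big(\mathbb E\,\psi(G)^2\big)^{1/2}.$$
Expanding the convex conjugate of $m$ at zero gives an absolute constant $C$ such that
$$yv\le m(y)-\kappa+\frac{v^2}{2\kappa}+Cv^4\qquad(y\in\mathbb R,\ |v|\le\tfrac12).$$
For small $\varepsilon$, we may substitute $y=Y$ and $v=\kappa\sqrt{2\varepsilon}\,\psi(Z)/B_\psi$. With (7), this yields
$$\mathbb E[Y\psi(Z)]\le B_\psi\sqrt{2\varepsilon}+C_\psi\varepsilon^{3/2}+o(1).$$
Independence and symmetry give $\mathbb E[Y'\psi(Z)]=0$. Since $|\psi|\le1$, testing (8) against $\psi(Z)$ and letting $R\to\infty$ gives
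$$A_\psi\sqrt{\rho^2-1}-B_\psi\sqrt{2\varepsilon}-C_\psi\varepsilon^{3/2}\le\kappa\big((1+\varepsilon)\rho-1\big).\tag{9}$$

We claim that, for small $\varepsilon$, (9) excludes every
$$\rho\in\big[\,1+(1+\delta)\varepsilon,\ \varepsilon^{-(1-\delta)}\,\big].\tag{10}$$

First choose $K$ so large that $A_\psi/B_\psi\ge(1+\delta/2)^{-1/2}$. This is possible because the ratio tends to one as $K\to\infty$. Write $y=\rho-1$, so that $\varepsilon\le y/(1+\delta)$. The left side of (9) is at least $c_\delta\sqrt y-C_\psi y^{3/2}$ for some $c_\delta>0$. The right side is at most $3y$ when $y\le1$. This excludes $y\le y_0$ for some $y_0>0$ that depends only on $\delta$.

For $y>y_0$, use the sign function, for which $A_\psi=\kappa$ and $B_\psi=1$. Then (9) gives
$$\sqrt{\rho^2-1}-(\rho-1)\le\varepsilon\rho+O(\sqrt\varepsilon)\le\varepsilon^\delta+O(\sqrt\varepsilon).$$
The left side increases with $\rho$ and is positive at $\rho=1+y_0$. The inequality therefore fails for small $\varepsilon$, which proves the claim.

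**Step 4: Counting.** Let $\rho_0=1+(1+\delta)\varepsilon$ and $s=\lfloor(1-\delta)\ln(1/\varepsilon)/\ln\rho_0\rfloor$. Choose even indices $i_0<\dots<i_s=R$ with $i_l/R\to\rho_0^{2(l-s)}$. For any two of them, the limiting ratio $\rho$ lies in (10).

For large $R$, no fractional assignment serves two of these indices. Otherwise Step 3 would apply to a fixed pair along a subsequence. Each index must be served, so
$$L\ge s+1\ge\frac{1-\delta}{1+\delta}\cdot\frac{\ln(1/\varepsilon)}{\varepsilon}.\qquad\square$$

### A.5 Proof of Theorem 4

First suppose that $\mu$ and $\nu$ are each uniform on $J$ points, with repetitions allowed. Take $\pi$ from Theorem 1(1), and fix $\tau>0$. Let $M$ be any assignment, and let $k$ be the number of its pairs of length at most $\tau$. Then
$$\sum_{a,b}\pi(a,b)\min\{d(a,b)/\gamma_1,\tau\}\le f(k)+\tau(J-k)\le\sum_{(a,b)\in M}\min\{d(a,b),\tau\}.$$
Some optimal coupling is a normalized assignment. Hence $\pi/J$ satisfies the theorem for every function $\phi=\min\{\cdot,\tau\}$.

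For general $\mu$ and $\nu$, approximate them weakly by such measures. The resulting couplings are tight, so a subsequence converges to a coupling of $\mu$ and $\nu$. The integrands above are bounded and continuous. The transport cost for the bounded metric $\min\{d,\tau\}$ is continuous under weak convergence (Villani 2009, Chapter 6). The inequalities therefore pass to the limit for every $\tau$.

Each $\phi\in\mathcal C$ is an increasing pointwise limit of nonnegative combinations of the functions $\min\{\cdot,\tau\}$. Comparing with an arbitrary coupling and using monotone convergence proves the first assertion. The second follows from $\phi(d)\le\gamma_1\phi(d/\gamma_1)$.

For optimality, take the uniform measures on the couriers and jobs of Section A.2, with $L=1$. Put $\tau_j=q^{j-1/4}$ and $\phi_j=\omega_j\min\{\cdot,\tau_j\}$. Completing the matching in (2) arbitrarily gives
$$W_{\phi_j}\le\omega_j(t_j+2q^{-1/4}).$$

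Let $\pi$ be any fractional assignment. Either all pairs in its $k_j'$-prefix have length at most $\tau_j$, or all its remaining mass has length at least $\tau_j$. Thus
$$\frac1J\int\phi_j(d)\,d\pi\ge\omega_j\min\{g_\pi(k'_j)/J,\ q^{1/4}\}.$$
If some minimum equals $q^{1/4}$, the sum over $j$ exceeds $\gamma_1\sum_j\omega_jt_j$ for large $q$. Otherwise (3) applies. For every $C<\gamma_1$, suitable $n$ and $q$ therefore give
$$W_{\sum_j\phi_j}(\mu,\nu)>C\sum_jW_{\phi_j}(\mu,\nu).\tag{11}$$
No coupling can then be within $C$ of optimal for all the $\phi_j$. □

### A.6 Proof of Corollary 1

For $\phi\in\mathcal C$, let $\mathcal K_\phi$ be the set of functions $u$, modulo constants, with $|u(x)-u(y)|\le\phi(d(x,y))$ for all $x,y$. This set is compact and convex. By Kantorovich–Rubinstein duality, its support function at $\mu-\nu$ is $W_\phi(\mu,\nu)$. Every linear functional on functions modulo constants is a nonnegative multiple of such a difference. Hence
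$$\mathcal K_{\sum_i\phi_i}\subseteq C\sum_i\mathcal K_{\phi_i}
\quad\Longleftrightarrow\quad
W_{\sum_i\phi_i}(\mu,\nu)\le C\sum_iW_{\phi_i}(\mu,\nu)\ \text{ for all }\mu,\nu.$$
The coupling of Theorem 4 proves the right side for $C=\gamma_1$. Inequality (11) shows that it can fail for every smaller $C$. □
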